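# Parameter identifiability of linear compartmental models with many peripheral compartments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clemens, Martinez, Shiu, Thompson, and Warren studied which parameters of a mammillary model can be recovered uniquely and which only up to finitely many choices. Their answers do not depend on the number of peripheral compartments, once there are enough of them. We ask what peripheral compartments do to an arbitrary strongly connected model with $n$ compartments. The compartments we attach have unknown rates and no inputs, outputs, or leaks.

We prove three results. First, suppose that $m\ge 4n+1$ leaves are attached to one compartment. Then, over $\mathbb C$, the identifiability type of every parameter is independent of $m$, and the number of values of a locally identifiable parameter is a polynomial in $m$. Second, suppose that a compartment satisfies a two-connectivity condition with respect to the inputs and outputs. Then attaching any strongly connected periphery of size at least $n-2$ there reveals exactly as much about the original parameters as a second experiment with that compartment knocked out. Third, suppose that this condition holds at every compartment and that leaks occur only at inputs and outputs. Then attaching enough leaves makes all the original parameters generically globally identifiable. Our construction uses exponentially many leaves, but for local identifiability the corank of the Jacobian matrix is enough.

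## 1. Introduction

Linear compartmental models describe how a substance moves among pools, such as a drug among blood and tissues. Many contain *peripheral* compartments, which exchange material with one other compartment and are neither dosed nor sampled. Before such a model is fitted, one wants to know whether noiseless data determine its rate constants. A parameter may be determined uniquely, up to finitely many choices, or not even that. We call this its *identifiability type*.

Our starting point is the work of Clemens *et al.* [4] on the five families of mammillary models with one input, one output, and no leaks. For four families they found the type of every parameter. For the fifth they found some types and conjectured the others from computations in several sizes. Their results share a feature: *past a small threshold, further peripheral compartments change nothing.* Each family is obtained by attaching leaves to one compartment of a core with at most three compartments. This suggests two questions about arbitrary cores.

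- **(Q1)** Does the type of every parameter stabilize as leaves are attached? If so, when?
- **(Q2)** What do peripheral compartments reveal about the core? Can they make an unidentifiable model identifiable?

An explicit answer to (Q1) turns a statement about an infinite family into a finite computation. For (Q2), one might expect that unobserved compartments with unknown rates can only make inference harder. We show that they can help. Table 1 summarizes the results.

| What is attached | Hypotheses | Conclusion | Sharpness |
|---|---|---|---|
| $m\ge 4n+1$ leaves at one compartment | none | over $\mathbb C$, types are constant and finite degrees are polynomial in $m$ (Theorem 3.1) | no cutoff below $n-3$ works |
| any periphery of size at least $n-2$ at $p$, or $n-3$ if $p\notin In\cup Out$ | $p$ is doubly connected to the inputs and the outputs | equivalent to also observing the knockout of $p$ (Theorem 3.2) | $n-3$ is optimal |
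| $\delta$ suitably placed leaves | all compartments are doubly connected to the outputs, and $Leak\subseteq In\cup Out$ | the model becomes locally identifiable (Theorem 3.3) | $\delta$ leaves can be necessary |
| $(2^n-1)n$ suitably placed leaves | the same, and also doubly connected to the inputs | core parameters become generically globally identifiable (Theorem 3.3) | not claimed |

**Table 1.** The core is strongly connected, has $n$ compartments, and has Jacobian corank $\delta$. Peripheries and double connectivity are defined in Section 2.1.

For example, take the complete graph on $n\ge3$ compartments, with no leaks, one input, and outputs at the input and at one other compartment. This model has $n(n-1)$ parameters and only $3(n-1)$ input-output coefficients. Exactly $(n-1)(n-3)$ leaves are necessary and sufficient to make it locally identifiable (Example 3.17).

The closest general result we know is due to Bortner *et al.* [2, Theorem 4.3]. They showed that adding a leaf *preserves* local identifiability of a strongly connected model with one input, one output, and no leaks. Identifiability degrees have been computed for particular families, namely catenary, mammillary, and cycle models [5, 12]. The established remedies for unidentifiability are to remove or fix parameters, to add inputs, outputs, or known initial conditions, or to reparametrize; see [15] and the recent algorithms of Garcia Puente *et al.* [9]. We know of no earlier cutoff theorem for arbitrary cores, and no earlier general result in which unobserved compartments are the remedy.

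Our proofs rest on the fact that the input-output coefficients depend linearly on two polynomials that encode the periphery. We borrow three ideas from other areas. Lemma 3.4 belongs to the theory of generic zeros of structured systems [7]. Lemma 3.6 adapts the observation, used in vibration analysis, that a ratio of two responses at a pole does not depend on where the system is excited [6]. Polynomiality comes from tautological bundles, as in curve counting [10].

Section 2 contains the background, Section 3 the results and proofs, and Section 4 some open problems.

## 2. Background

We recall models (Section 2.1), input-output equations (Section 2.2), and identifiability of parameters (Section 2.3).

### 2.1. Linear compartmental models

A **linear compartmental model** $\mathcal M=(G,In,Out,Leak)$ is a directed graph $G$ on compartments $1,\dots,n$, together with three sets of compartments. An edge $b\to a$ has a parameter $k_{ab}$, and a leak at $b$ has a parameter $k_{0b}$. We write $\theta$ for the vector of all parameters. The **compartmental matrix** $A=A(\theta)$ has off-diagonal entries $k_{ab}$ on edges and $0$ elsewhere. Its column $b$ sums to $-k_{0b}$ if $b\in Leak$, and to $0$ otherwise. The dynamics are $\dot{\mathbf x}=A\mathbf x+\mathbf u$, where $\mathbf u$ is supported on $In$ and the coordinates in $Out$ are observed.

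*Throughout, every model is strongly connected and has at least one input and one output.* We write $\operatorname{dist}(b,a)$ for the length of a shortest directed path from $b$ to $a$.

**Definition 2.1.** Fix a model $\mathcal M$, the **core**, and a compartment $p$, the **hub**. A **periphery of size $m$** is a strongly connected graph on $p$ and $m$ new compartments, none of which is an input, output, or leak. A **leaf** at $p$ is a new compartment joined only to $p$, by an edge in each direction. The core with $m$ leaves at $p$ is denoted by $\mathcal M_m$. The rates from the hub to leaf $t$ and back are $\alpha_t$ and $\beta_t$.

**Definition 2.2.** A compartment $p$ is **doubly connected to the outputs** if

- (a) every compartment other than $p$ has a path to an output that avoids $p$, and
- (b) for every $v\ne p$, there is a path from $p$ to an output that avoids $v$.

Paths of length zero are allowed. Reversing all edges and using inputs defines **doubly connected to the inputs**.

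For instance, suppose that $G$ stays strongly connected when any one vertex is deleted. If there are at least two outputs, then every compartment is doubly connected to the outputs, and likewise for inputs.

### 2.2. Input-output equations

Put $\chi=\det(sI-A)$ and $N=\operatorname{adj}(sI-A)$. By [16, Theorem 2], the input-output equations are
$$\chi(d/dt)\,\mathbf x_a=\sum_{b\in In}N_{ab}(d/dt)\,\mathbf u_b\qquad(a\in Out).$$
We regard the **coefficient map** as sending $\theta$ to the vector of polynomials
$$P=\big(\chi,\ (N_{ab})_{a\in Out,\ b\in In}\big).$$

Let $\chi^p$ and $N^p$ be the determinant and adjugate of $sI-A$ with row and column $p$ deleted. Set $N^p_{ab}=0$ if $p\in\{a,b\}$, and define
$$R=\big(\chi^p,\ (N^p_{ab})_{a\in Out,\ b\in In}\big).$$
This is the coefficient vector of the **knockout** of $p$, in which whatever enters $p$ is lost. Note that $\chi^p=N_{pp}$. By Jacobi's identity, every $2\times2$ minor of $N$ is divisible by $\chi$, and
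$$\chi^pN_{ab}-\chi N^p_{ab}=N_{ap}N_{pb}.\tag{1}$$

**Example 2.3.** Let the core be $1\leftrightarrows2$, with $In=\{1\}$, $Out=\{2\}$, no leaks, and hub $1$. Then $\mathcal M_m$ is the mammillary model $\mathcal M_{m+2}(1,2)$ of [4], and
$$P=\big(s(s+k_{12}+k_{21}),\ k_{21}\big),\qquad R=(s+k_{12},\ 0).$$

We use two facts from realization theory [13]. If $\chi$ is coprime to $N_{ab}$ for some output $a$ and input $b$, then the system is controllable and observable. Two such systems $A,A'$ with the same $P$ satisfy $A'=TAT^{-1}$ for a unique $T$ with $Te_b=e_b$ for all inputs $b$ and $e_a^{\mathsf T}T=e_a^{\mathsf T}$ for all outputs $a$.

### 2.3. Identifiability of parameters

For strongly connected models with an input, identifiability is decided by the coefficient map [17]. A **competitor** of a parameter vector is a vector with the same coefficients. We write $\mathbb C(P)$ for the field generated by the coefficients.

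**Definition 2.4.** The **identifiability degree** of a parameter $f$ is $d(f)=[\mathbb C(P,f):\mathbb C(P)]$. It is the number of values that $f$ takes on the complex competitors of a generic vector. The **type** of $f$ is

- **generically globally identifiable** if $d(f)=1$,
- **SLING** (locally but not globally identifiable) if $1<d(f)<\infty$,
- **unidentifiable** if $d(f)=\infty$.

A model is **locally identifiable** if no parameter is unidentifiable. Its **discrepancy** $\delta$ is the generic dimension of the kernel of the Jacobian matrix of the coefficient map [9].

Clemens *et al.* count only the real competitors of almost every real vector. We call the resulting notion the type **over $\mathbb R$**. Unidentifiability is the same over both fields, since it is decided by the Jacobian matrix. If $d(f)=1$, then $f$ is also generically globally identifiable over $\mathbb R$.

**Remark 2.5 (Generic competitors).** Consider a polynomial map on an affine space, and a dense Zariski-open subset $\Omega$ of that space. By generic smoothness and a dimension count, the fiber through a generic point is smooth and meets $\Omega$ in a dense subset. For a real map, smoothness gives the same density for real points. We may therefore assume that both a generic vector and its competitor lie in $\Omega$. When all $m$ are treated together, "generic" means outside a countable union of proper subvarieties.

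## 3. Results

Fix a core $\mathcal M$ with $n$ compartments, an input $i$, and an output $j$. For a hub $p$, put
$$r=2n-2-\operatorname{dist}(i,p)-\operatorname{dist}(p,j),\qquad m_0=\max(2r,\ n-2).$$
Note that $m_0\le 4n-4$. Our first theorem answers (Q1).

**Theorem 3.1 (Stabilization).** Let $f$ be a parameter of the core.

1. The type of $f$ in $\mathcal M_m$ is the same for all $m\ge m_0$.
2. Unless that type is unidentifiable, the identifiability degree of $f$ in $\mathcal M_m$ agrees, for all $m\ge m_0$, with a polynomial in $m$ of degree at most $r$.
3. If $f$ is SLING over $\mathbb R$ in $\mathcal M_m$ for some $m\ge m_0$, then it is so for all larger $m$. Hence its type over $\mathbb R$ changes at most once for $m\ge m_0$.

The same statements hold for the leaf parameters, with $4n+1$ in place of $m_0$ and $r+2$ in place of $r$.

For instance, the conjecture in [4] concerns a core with $n=3$, so it is equivalent to its cases with at most $16$ compartments. The next two theorems address (Q2).

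**Theorem 3.2 (Peripheries and knockouts).** Suppose that $p$ is doubly connected to the inputs and to the outputs. Attach at $p$ any periphery of size $m\ge n-2$. If $p\notin In\cup Out$, then $m\ge n-3$ suffices. In the enlarged model, every core parameter $f$ has identifiability degree
$$[\mathbb C(P,R,f):\mathbb C(P,R)].$$
This is its degree when the core and its knockout are both observed.

**Theorem 3.3 (Restoring identifiability).** Suppose that $Leak\subseteq In\cup Out$ and that every compartment of $\mathcal M$ is doubly connected to the outputs.

1. If $\mathcal M$ has discrepancy $\delta$, then $\delta$ leaves can be attached to its compartments so that the enlarged model is locally identifiable.
2. Suppose that every compartment is also doubly connected to the inputs. Attach $2^{v-1}n$ leaves to compartment $v$, for $v=1,\dots,n$. Then every parameter of $\mathcal M$ is generically globally identifiable in the enlarged model. The leaf parameters are generically determined up to permuting leaves at the same compartment.

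After some preliminaries, we prove these theorems in Sections 3.2–3.4. Section 3.5 treats sharpness. A prime on a symbol indicates evaluation at a second parameter vector, never a derivative.

### 3.1. Preliminaries

**Lemma 3.4.** There is a dense Zariski-open set $\Theta$ of parameter vectors on which the following hold.

1. For all $a,b$, the polynomial $N_{ab}$ has degree $n-1-\operatorname{dist}(b,a)$, is coprime to $\chi$, and does not vanish at $0$.
2. If $p$ is doubly connected to the outputs, then the $N_{ap}$ with $a\in Out$ have no common root. If $p$ is doubly connected to the inputs, the same holds for the $N_{pb}$ with $b\in In$.
3. Every proper principal submatrix of $A$ is nonsingular.

*Proof.* From $N/\chi=\sum_kA^ks^{-k-1}$ we get $\deg N_{ab}\le n-1-\operatorname{dist}(b,a)$, with equality when the edge rates are positive. Where equality holds, the other conditions are open. So it suffices to find one point that satisfies them all.

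We first work in the space $\mathcal A$ of matrices with arbitrary entries on the diagonal and on the edges, and zeros elsewhere. For a set $S$ of compartments, let $S^+$ consist of $S$ and its out-neighbors. We claim that a failure of coprimality in (1) or (2) yields the following, possibly after transposing $A$ and reversing $G$:

$(\ast)$ a number $z$ and a vector $\xi\neq0$, with support $S$, such that $(zI-A)\xi$ vanishes in at least $|S|+1$ coordinates from $S^+$.

Suppose that $\chi(z)=N_{ab}(z)=0$. If $zI-A$ has corank at least two, it has a null vector $\xi\ne0$ with $\xi_a=0$. Otherwise $N(z)=\xi\eta^{\mathsf T}$ for right and left null vectors $\xi,\eta$, and $\xi_a\eta_b=0$. In either case some null vector has proper support $S$. Strong connectivity gives $|S^+|\ge|S|+1$.

Now suppose that this does not happen, but that $N_{ap}(z)=0$ for all outputs $a$. Then $\chi(z)\ne0$. So $\xi=N(z)e_p$ is nonzero, its support $S$ contains no output, and $(zI-A)\xi$ vanishes outside coordinate $p$. If $p\notin S$, Definition 2.2(a) gives an element of $S^+$ outside $S\cup\{p\}$. If $p\in S$, Definition 2.2(b) gives two elements of $S^+\smallsetminus S$. Hence $|S^+\smallsetminus\{p\}|\ge|S|+1$, and the claim follows.

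For fixed $S$, the pairs $(z,[\xi])$ form a family of dimension $|S|$. For each pair, $(\ast)$ imposes at least $|S|+1$ nontrivial affine-linear conditions on distinct rows of $A$. So the matrices that admit $(\ast)$ lie in a proper subvariety of $\mathcal A$.

Choose a real $A$ outside this subvariety with positive edge entries. By the Perron–Frobenius theorem, $w^{\mathsf T}A=\mu w^{\mathsf T}$ for some positive vector $w$. The matrix $\operatorname{diag}(w)(A-\mu I)\operatorname{diag}(w)^{-1}$ has the same coprimality properties and has zero column sums. It therefore equals $A(\theta)$ for positive edge rates and zero leak rates. At this point $\chi(0)=0$, so $N_{ab}(0)\ne0$. Property (3) holds there by the Perron–Frobenius theorem. ∎

Let $\mathcal X_m\cong\mathbb C^{2m}$ be the set of pairs $x=(U,V)$ of polynomials in $s$, with $V$ monic of degree $m$ and $\deg U<m$.

**Lemma 3.5.** The parameters of a periphery of size $m$ determine a pair $(U,V)\in\mathcal X_m$ with the following property. The enlarged model has characteristic polynomial $V\chi+sU\chi^p$, and its adjugate has entry $VN_{ab}+sUN^p_{ab}$ for all core compartments $a,b$. In particular, its coefficient vector is
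$$D=D(\theta,x)=VP+sUR.\tag{2}$$
Generically $V(0)\ne0$. For $m$ leaves, $V=\prod_t(s+\beta_t)$ and $U/V=\sum_t\alpha_t/(s+\beta_t)$.

*Proof.* Let $B$ be the block of the enlarged matrix on the new compartments, and let $\gamma$ be the vector of rates from $p$ to them. They have no leaks, so the enlarged matrix is
$$\hat A=\begin{pmatrix}A-(\mathbf 1^{\mathsf T}\gamma)e_pe_p^{\mathsf T}&-e_p\mathbf 1^{\mathsf T}B\\ \gamma e_p^{\mathsf T}&B\end{pmatrix}.$$
Set $V=\det(sI-B)$ and $U/V=\mathbf 1^{\mathsf T}(sI-B)^{-1}\gamma$. The Schur complement of $sI-B$ in $sI-\hat A$ is $sI-A+(sU/V)e_pe_p^{\mathsf T}$. Expand its determinant and cofactors in the $(p,p)$ entry, and multiply by $V$. Finally, $V(0)\ne0$ by Lemma 3.4(3) for the enlarged model. ∎

By partial fractions, a generic element of $\mathcal X_m$ comes from leaves. To study the core parameters of $\mathcal M_m$, we may therefore use $x\in\mathcal X_m$ in place of the leaf parameters.

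For a vector $X$ indexed like $P$, let $X_0$ be its first coordinate and $X_1$ its $(j,i)$ coordinate. Put $[X,Y]=X_0Y_1-X_1Y_0$ and $\Delta=N_{jp}N_{pi}$. On $\Theta$ we have $\deg\Delta=r$ and $\Delta(0)\ne0$. Equations (1) and (2) give
$$[R,P]=\Delta,\qquad[R,D]=V\Delta,\qquad[D,P]=sU\Delta.\tag{3}$$
In particular, $\theta$ and $D$ determine $x$. We also use the identity
$$D_k[X,Y]=X_k[D,Y]-Y_k[D,X]\qquad(k=0,1).\tag{4}$$
For generic parameters $\gcd(D_0,D_1)=1$, by Lemma 3.4 for the enlarged model.

The idea of the next lemma is that each eigenvalue of the enlarged model supplies one value of the ratio $N_{ap}/N_{jp}$, which depends only on the core.

**Lemma 3.6.** Let $m\ge n-2$, or let $m\ge n-3$ and $p\notin In\cup Out$. Suppose that $D(\theta,x)=D(\theta',x')=D$, with $\theta,\theta'\in\Theta$, $x,x'\in\mathcal X_m$, and $\gcd(D_0,D_1)=1$. Then, over $\mathbb C(s)$:

1. $(N'_{ap})_{a\in Out}$ is proportional to $(N_{ap})_{a\in Out}$, and $(N'_{pb})_{b\in In}$ is proportional to $(N_{pb})_{b\in In}$;
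2. $P',R'$ span the same plane as $P,R$.

*Proof.* Equations (1) and (2) give $\chi D_{ab}=N_{ab}D_0-sUN_{ap}N_{pb}$. So, for an output $a\ne j$,
$$\chi\,(N_{ap}D_{ji}-N_{jp}D_{ai})=D_0\,(N_{ap}N_{ji}-N_{jp}N_{ai}).$$
The minor on the right is divisible by $\chi$. Hence $N_{ap}D_1\equiv N_{jp}D_{ai}\pmod{D_0}$, and the same congruence holds for $N'$. Since $D_1$ is invertible modulo $D_0$,
$$D_0\ \text{ divides }\ N_{ap}N'_{jp}-N_{jp}N'_{ap}.$$
This difference has degree at most $2n-3$, and at most $2n-4$ if $p\notin Out$. As $\deg D_0=n+m$, it vanishes. Inputs are treated in the same way, which proves (1).

The plane of $P,R$ is spanned by $D$ and $\chi^pP-\chi R=\big(0,(N_{ap}N_{pb})\big)$. So (2) follows from (1). ∎

### 3.2. Stabilization

Fix $\theta\in\Theta$. We say that $\theta'\in\Theta$ **fits** $x\in\mathcal X_m$ if $D(\theta',x')=D(\theta,x)$ for some $x'\in\mathcal X_m$. We call $\theta'$ **compatible** if

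- $P',R'$ span the same plane over $\mathbb C(s)$ as $P,R$, and
- $[P,P']$ has degree at most $r$ and vanishes at $s=0$.

Compatibility is a constructible condition that does not involve $m$.

**Lemma 3.7.** Let $x\in\mathcal X_m$ and $D=D(\theta,x)$. If $\theta'$ is compatible and
$$\Delta'\ \text{ divides both }\ [R',D]\ \text{ and }\ [D,P'],\tag{5}$$
then $\theta'$ fits $x$. The converse holds if $m\ge n-2$ and $\gcd(D_0,D_1)=1$.

*Proof.* Define the polynomials $V'=[R',D]/\Delta'$ and $Q=[D,P']/\Delta'$. Since $D$ lies in the plane of $P',R'$, we have $D=V'P'+QR'$. By (3) and (4),
$$P_k[D,P']=D_k[P,P']+P'_k\,sU\Delta.\tag{6}$$
The case $k=0$ gives $\deg Q\le m$. The case $k=1$ gives $Q(0)=0$, because $P_1(0)$ and $\Delta'(0)$ are nonzero. So $Q=sU'$ with $\deg U'<m$. From $V'P'_0=D_0-QR'_0$ we see that $V'$ is monic of degree $m$. Thus $\theta'$ fits $x$.

Conversely, suppose that $\theta'$ fits $x$. Then (5) follows from (3), and the planes agree by Lemma 3.6. Substitute $[D,P']=sU'\Delta'$ into (6). The case $k=0$ gives $\deg[P,P']\le r$. Choosing $k$ with $D_k(0)\ne0$ gives $[P,P'](0)=0$. ∎

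**Example 3.8 (Example 2.3, continued).** Here $\Delta=k_{21}(s+k_{12})$ and $r=1$. Compatibility says that $k'_{21}=k_{21}$. Condition (5) says that $-k'_{12}$ is a root of $(s+k_{12})(U+V)$. So $k_{12}$ has identifiability degree $m+1$. Up to signs, this is the polynomial used in [4] to show that $k_{12}$ is SLING.

For any $x\in\mathbb C[s]^2$, define $D$ by (2). Let $\rho(\theta',x)\in\mathbb C^{2r}$ be the pair of remainders of $[R',D]$ and $[D,P']$ modulo $\Delta'$. This map is regular in $\theta'\in\Theta$ and linear in $x$. Its kernel $\Lambda_{\theta'}$ is a $\mathbb C[s]$-submodule that contains $\Delta'\,\mathbb C[s]^2$.

By Cramer's rule, $x\in\Lambda_{\theta'}$ exactly when $(D_0,D_1)$ lies in the module generated by $(P'_0,P'_1)$ and $(R'_0,R'_1)$. That module has codimension $r$ in $\mathbb C[s]^2$. Hence
$$\ell(\theta'):=\dim_{\mathbb C}\mathbb C[s]^2/\Lambda_{\theta'}\le r.$$
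Call a constructible set $Y\subseteq\Theta$ **$m$-active** if, for generic $x\in\mathcal X_m$, some $\theta'\in Y$ has $\rho(\theta',x)=0$.

**Lemma 3.9.** Let $m_1,m_2\ge2r$. If $Y$ is $m_1$-active, then it is $m_2$-active.

*Proof.* After passing to one piece of a finite partition, we may assume that $\ell$ is constant on $Y$. By generic smoothness there is a holomorphic map $\sigma$ into $Y$, defined near some $y_0\in\mathcal X_{m_1}$, with $\rho(\sigma(y),y)=0$.

Choose $\ell$ coordinates of $\rho(\sigma(y_0),\cdot)$ that are linearly independent. Let $\Psi(y,x)\in\mathbb C^\ell$ consist of the same coordinates of $\rho(\sigma(y),x)$. Since the rank is constant, $\Psi(y,\cdot)$ has kernel $\Lambda_{\sigma(y)}$ for $y$ near $y_0$. Differentiating $\Psi(y,y)=0$ in a tangent direction $\tau$ gives
$$\partial_y\Psi(y_0,y_0)\,\tau=-\Psi(y_0,\tau).$$
Here $\tau$ ranges over all pairs of polynomials of degree less than $m_1$. As $m_1\ge r$, the derivative $\partial_y\Psi(y_0,y_0)$ is surjective.

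Write $\Delta_y$ for $\Delta$ evaluated at $\sigma(y)$. As $m_2\ge2r$, there is an $x_0\in\mathcal X_{m_2}$ of the form $x_0=y_0+\Delta_{y_0}^2w$, with $w\in\mathbb C[s]^2$. Multiples of $\Delta_y$ lie in $\Lambda_{\sigma(y)}$, so
$$\Psi(y,x_0)-\Psi(y,y_0)=\Psi\big(y,(\Delta_{y_0}-\Delta_y)^2w\big)=O(|y-y_0|^2).$$
Therefore $\Psi(y_0,x_0)=0$, and $\partial_y\Psi(y_0,x_0)$ is surjective. By the implicit function theorem, $\Psi(y,x)=0$ has a solution $y$ for every $x\in\mathcal X_{m_2}$ near $x_0$. A constructible set with nonempty interior is Zariski dense, so $Y$ is $m_2$-active. ∎

**Lemma 3.10.** Let $Y\subseteq\Theta$ be constructible. Suppose that, for every $m\ge m_0$ and generic $x\in\mathcal X_m$, the set $\{\theta'\in Y:\rho(\theta',x)=0\}$ is finite. Then, for $m\ge m_0$, its size is a polynomial in $m$ of degree at most $r$.

*Proof.* Partition $Y$ into finitely many smooth, irreducible, locally closed sets $W$ on which $\ell$ is constant. The solutions $(\theta',x)\in W\times\mathcal X_m$ form an affine bundle over $W$, of total dimension $\dim W+2m-\ell$. If $\dim W<\ell$, this bundle cannot dominate $\mathcal X_m$. If $\dim W>\ell$, it cannot dominate by the finiteness hypothesis. So we may assume that $\dim W=\ell$.

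Let $\mathcal F=\mathcal O(-1)\oplus\mathcal O$ on $\mathbb P^1$. Trivialize it over the affine line so that
$$H^0(\mathcal F(m))=\{(U,V):\deg U<m,\ \deg V\le m\}.$$
A generic section is a scalar multiple of a generic element of $\mathcal X_m$.

Since $\rho$ has constant rank on $W$, the modules $\mathbb C[s]^2/\Lambda_{\theta'}$ form a flat family of length-$\ell$ quotients of $\mathcal F$. The Quot scheme of such quotients is projective [11]. Taking the closure of a graph, we extend the family to a flat family $\mathcal Q$ over a projective variety $\overline W$ that contains $W$ as a dense open subset.

Let $\mathcal E_m$ be the pushforward of $\mathcal Q(m)$ to $\overline W$. It is a vector bundle of rank $\ell$. Each $x\in H^0(\mathcal F(m))$ gives a section of $\mathcal E_m$, which vanishes at $\theta'\in W$ exactly when $\rho(\theta',x)=0$. These sections generate $\mathcal E_m$ for $m\ge\ell$. Indeed, a quotient of length $\ell$ is annihilated by a binary form of degree $\ell$, and $H^1(\mathcal F(m-\ell))=0$.

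It follows that a generic such section has no zeros on $\overline W\smallsetminus W$, which has dimension less than $\ell$. By generic smoothness, its zeros on $W$ are simple. Their number is therefore $\int_{\overline W}c_\ell(\mathcal E_m)$ [8, §14.1].

Finally, tensor the sequence $0\to\mathcal O(m-1)\to\mathcal O(m)^2\to\mathcal O(m+1)\to0$ with $\mathcal Q$ and push forward. Exactness is preserved, because the support of $\mathcal Q$ is finite over $\overline W$. The total Chern classes thus satisfy $c(\mathcal E_{m+1})\,c(\mathcal E_{m-1})=c(\mathcal E_m)^2$. Write $c(\mathcal E_1)/c(\mathcal E_0)=1+\zeta$, where $\zeta$ has positive codimension. Then
$$c(\mathcal E_m)=c(\mathcal E_0)\sum_{k=0}^{\ell}\binom mk\zeta^k.$$
This is a polynomial in $m$ of degree at most $\ell\le r$. ∎

*Proof of Theorem 3.1.* **Part (1).** Fix a generic $\theta$. For use in part (2), we allow a list $g$ of core parameters to be known. Put
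$$d_m(f\mid g)=[\mathbb C(D,g,f):\mathbb C(D,g)],$$
and let $Z_g$ be the set of compatible $\theta'$ with $g(\theta')=g(\theta)$. Let $m\ge m_0$. By Remark 2.5 and Lemma 3.7, $d_m(f\mid g)$ is the number of values of $f$ on $\{\theta'\in Z_g:\rho(\theta',x)=0\}$, for generic $x\in\mathcal X_m$. Hence:

- $d_m(f\mid g)>1$ if and only if $Z_g\cap\{f\ne f(\theta)\}$ is $m$-active.
- $d_m(f\mid g)=\infty$ if and only if $Z_g\cap\{f=t\}$ is $m$-active for generic $t\in\mathbb C$. Both conditions say that the attainable pairs $(x,f(\theta'))$ are dense in $\mathcal X_m\times\mathbb C$.

By Lemma 3.9, neither condition depends on $m$. Taking $g$ empty proves (1).

**Part (2).** For $m=m_0$, choose core parameters $g$ that form a transcendence basis of $\mathbb C(D,\theta)$ over $\mathbb C(D)$. Apply the preceding paragraph to each initial segment of $g$. It shows that $g$ is a transcendence basis for every $m\ge m_0$.

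By Lemma 3.10 for $Z_g$ and $Z_{(g,f)}$, the numbers
$$\nu_1(m)=[\mathbb C(D,\theta):\mathbb C(D,g)],\qquad\nu_2(m)=[\mathbb C(D,\theta):\mathbb C(D,g,f)]$$
are polynomials in $m$ of degree at most $r$. Now $f$ is algebraic over $\mathbb C(D)$, and a purely transcendental extension does not change its degree. So its identifiability degree is $d_m(f\mid g)=\nu_1(m)/\nu_2(m)$. A rational function over $\mathbb Q$ that takes integer values at all large integers is a polynomial. This proves (2).

**Part (3).** Call a real pair $(U,V)$ *split* if $V$ has distinct real roots. Split pairs form an open set. Real leaf parameters with distinct $\beta_t$ map onto this set by a local diffeomorphism.

Suppose that $f$ is SLING over $\mathbb R$ in $\mathcal M_m$. We use Remark 2.5, Fubini's theorem, and the existence of piecewise analytic semialgebraic choices. For each real $\theta$ in a set of positive measure, they give a real-analytic map $\sigma$ into $\Theta$, defined near a split pair $y_0$, such that:

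- $\sigma(y)$ is compatible and fits $y$ by means of a split pair;
- $f(\sigma(y))\ne f(\theta)$;
- $\ell(\sigma(y))$ is constant.

Define $\Psi$ as in the proof of Lemma 3.9, so that $\partial_y\Psi(y_0,y_0)$ is surjective. Since $\Lambda_{\sigma(y)}$ is a submodule, $\Psi(y,sx)=S(y)\Psi(y,x)$ for an analytic matrix $S(y)$. Put $x_0=(s+\beta)y_0\in\mathcal X_{m+1}$, with $\beta$ real and large. Then
$$\Psi(y,x_0)=(S(y)+\beta I)\,\Psi(y,y_0).$$
So $\Psi(y_0,x_0)=0$, and $\partial_y\Psi(y_0,x_0)$ is surjective.

By the implicit function theorem and Lemma 3.7, every real $x$ near $x_0$ is fitted by some $\sigma(y)$ with $y$ near $y_0$. By (3), the corresponding pair $x'$ is close to $s+\beta$ times a split pair. Hence both $x$ and $x'$ are split. By Fubini's theorem, $f$ is not generically globally identifiable over $\mathbb R$ in $\mathcal M_{m+1}$. It is still locally identifiable by (1), which proves (3).

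**Leaf parameters.** Regard one leaf as part of the core, so that $\mathcal M_m=(\mathcal M_1)_{m-1}$. For the core $\mathcal M_1$, the number $r$ becomes $r+2\le2n$, and the cutoff is at most $4n$. ∎

**Remark 3.11.** The proofs of (1) and (2) for core parameters use only that the periphery realizes a generic element of $\mathcal X_m$. Every bidirected tree does so. Indeed, with input and output at $p$, the tree alone has $2m$ parameters and coefficient vector $(s(U+V),V)$, and it is locally identifiable by [2, Theorem 5.2]. So replacing the leaves by a chain, or by any other bidirected tree of the same size, does not change the degree of any core parameter.

### 3.3. Peripheries and knockouts

Theorem 3.2 follows from a description of all competitors.

**Proposition 3.12.** Under the hypotheses of Theorem 3.2, the competitors of a generic parameter vector of the enlarged model are exactly the vectors with the same $P$, $R$, $U$, and $V$. For a competitor with $\theta'\in\Theta$, there is a constant $\kappa\ne0$ such that $N'_{ap}=\kappa N_{ap}$ for all outputs $a$, and $N'_{pb}=\kappa^{-1}N_{pb}$ for all inputs $b$.

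*Proof.* By (2), equal $P,R,U,V$ give equal $D$. For the converse we may assume that $\theta'\in\Theta$, by Remark 2.5.

By Lemma 3.6, $R'=q_1R+q_2P$ and $P'=q_3R+q_4P$ for some $q_k\in\mathbb C(s)$. By (1), the $2\times2$ minors of the matrix $(R\ \ P)$ include all the products $N_{ap}N_{pb}$ with $a\in Out$ and $b\in In$. These have no common root, by Lemma 3.4(2). So Cramer's rule shows that the $q_k$ are polynomials.

By (3) and (4),
$$D_0\,q_2\Delta=D_0[R,R']=R'_0V\Delta-R_0V'\Delta'.$$
The right side has degree at most $n-1+m+r$, while $D_0\Delta$ has degree $n+m+r$. Hence $q_2=0$. Since $R_0$ and $R'_0$ are monic of the same degree, $R'=R$.

Comparing the two expressions for $D$ now gives $V=q_4V'$ and $sU=q_3V'+sU'$. The first equation forces $q_4=1$ and $V'=V$. The second becomes $q_3V=s(U-U')$, so $q_3$ is constant. It is zero because $V(0)\ne0$. Thus $P'=P$ and $U'=U$.

The proportionality factors in Lemma 3.6(1) relate polynomial vectors whose entries have no common root, so they are constants. They are reciprocal, because $P$ and $R$ determine $N_{ap}N_{pb}$. ∎

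*Proof of Theorem 3.2.* The pair $(P,R)$ depends only on the core parameters, and $(U,V)$ only on the others. By Proposition 3.12, a generic fiber of the enlarged model is the product of a generic fiber of $(P,R)$ with one of $(U,V)$. Now count the values of $f$. ∎

### 3.4. Restoring identifiability

In this subsection, $Leak\subseteq In\cup Out$ and every compartment is doubly connected to the outputs. We first show that the ratios seen by peripheries, taken at all compartments, determine the core.

**Lemma 3.13.** Let $\theta,\theta'\in\Theta$ have $P'=P$. Suppose that, for every compartment $v$, the vectors $(N'_{av})_{a\in Out}$ and $(N_{av})_{a\in Out}$ are proportional over $\mathbb C(s)$. Then $\theta'=\theta$.

*Proof.* By Lemma 3.4(2), the factors are constants $\kappa_v\ne0$. Let $K=\operatorname{diag}(\kappa_v)$, and let $C$ be the projection onto the output coordinates. Then $C(sI-A')^{-1}=C(sI-A)^{-1}K$, so
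$$C(A')^k=CA^kK\qquad(k\ge0).$$
The case $k=0$ gives $\kappa_v=1$ on $Out$, and $P'=P$ gives $\kappa_v=1$ on $In$. We also get $CA^k(KA'-AK)=0$ for all $k$. By observability, $A'=K^{-1}AK$.

The vector $w=K^{-1}\mathbf 1-\mathbf 1$ is supported on the complement $J$ of $In\cup Out$. For $v\in J$, column $v$ of both $A$ and $A'$ sums to zero, so $w^{\mathsf T}Ae_v=0$. By Lemma 3.4(3), $w=0$. Hence $A'=A$. ∎

*Proof of Theorem 3.3.* **Part (1).** Let $q_{av}=N_{av}/N_{jv}$ for each output $a$ and compartment $v$. By Lemma 3.13, the coefficients of $P$ and of the Laurent expansions of the $q_{av}$ at infinity generate the field $\mathbb C(\theta)$. Their differentials therefore span the cotangent space at a generic point $\theta^*$.

So, along any nonzero vector in the kernel of $dP$ at $\theta^*$, some $q_{av}$ has a derivative that is a nonzero rational function of $s$. Evaluating at a general value of $s$ cuts down the kernel by one dimension. Repeating this, we find triples $(a_t,v_t,z_t)$, for $t=1,\dots,\delta$, such that
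$$\theta\longmapsto\big(P,\ q_{a_1v_1}(z_1),\dots,q_{a_\delta v_\delta}(z_\delta)\big)\tag{7}$$
is an immersion at $\theta^*$. We take the $z_t$ to be distinct, nonzero, and not roots of $\chi$ or of any $N_{ab}$ at $\theta^*$.

Attach leaf $t$ to $v_t$. Let $\hat A$ and $D$ be the matrix and coefficient vector of the enlarged model. We work near the parameter vector $k^*$ given by $\theta=\theta^*$, $\alpha_t=0$, and $\beta_t=-z_t$. At $k^*$ the matrix $\hat A$ is block triangular, and each $z_t$ is a simple eigenvalue. Near $k^*$ it continues to a holomorphic eigenvalue $\lambda_t$. Let $\xi^t$ and $\eta^t$ be the right and left eigenvectors, normalized to equal $1$ at leaf $t$.

When all the $\alpha$'s vanish, $\lambda_t=-\beta_t$ and the core part of $\xi^t$ is $\beta_t(\lambda_tI-A)^{-1}e_{v_t}$. So $\xi^t_j\ne0$ near $k^*$. The function $h_t=\xi^t_{a_t}/\xi^t_j$ is thus holomorphic there, and it equals $q_{a_tv_t}(\lambda_t)$ when all the $\alpha$'s vanish.

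Let $\hat A^{(t)}$ be $\hat A$ without the row and column of leaf $t$. The left eigenvector equation gives
$$\eta^t_i=\alpha_t\big((\lambda_tI-\hat A^{(t)})^{-1}\big)_{v_ti}.$$
At $k^*$ the second factor is $N_{v_ti}(z_t)/\chi(z_t)\ne0$. The adjugate of $\lambda_tI-\hat A$ is a nonzero multiple of $\xi^t(\eta^t)^{\mathsf T}$. Hence, near $k^*$,
$$D_{ai}(\lambda_t)=\varepsilon_t\,\alpha_t\,\xi^t_a\qquad(a\in Out),\tag{8}$$
where $\varepsilon_t$ does not vanish and does not depend on $a$.

Where no $\alpha_t$ vanishes, $h_t=D_{a_ti}(\lambda_t)/D_{ji}(\lambda_t)$ is locally a holomorphic function of $D$. So the maps $D$ and $(D,h_1,\dots,h_\delta)$ have the same generic rank.

Now take a point near $k^*$ with the same $D$ and the same $h_t$ as $k^*$. It has $\lambda_t=z_t$, and (8) with $a=j$ gives $\alpha_t=0$. It follows that $\beta_t=-z_t$ and $D=P\prod_t(s-z_t)$. So the map (7) takes the same value at this point as at $\theta^*$, and therefore $\theta=\theta^*$.

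Thus $k^*$ is isolated in its fiber under $(D,h_1,\dots,h_\delta)$. By upper semicontinuity of fiber dimension, this map has full generic rank. So does $D$, which proves (1).

**Part (2).** Let $\mathcal M^{(v)}$ be the core with the leaves at $1,\dots,v$ attached. It has $2^vn$ compartments. It arises from $\mathcal M^{(v-1)}$ by attaching at $v$ as many leaves as $\mathcal M^{(v-1)}$ has compartments. In $\mathcal M^{(v-1)}$ no leaf is yet attached to $v$, so $v$ is still doubly connected to the inputs and outputs.

Take a generic parameter vector of $\mathcal M^{(n)}$ and a competitor, chosen as in Remark 2.5. Apply Proposition 3.12 for $v=n,n-1,\dots,1$. The two vectors give the same coefficient vector for every $\mathcal M^{(v)}$, including $\mathcal M^{(0)}=\mathcal M$. They also give the same pair $(U_v,V_v)$ for the leaves at each $v$. Moreover, in the adjugate for $\mathcal M^{(v-1)}$, the entries $(a,v)$ with $a\in Out$ agree up to a common constant $\kappa_v$.

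We pass this last relation from $\mathcal M^{(u)}$ to $\mathcal M^{(u-1)}$, for $u=v-1,\dots,1$. By Lemma 3.5, the entry $(a,v)$ for $\mathcal M^{(u)}$ is $V_uX+sU_uY$. Here $X$ is the same entry for $\mathcal M^{(u-1)}$, and $\deg Y<2^{u-1}n=\deg V_u$. The relation for $\mathcal M^{(u)}$ reads
$$V_u(X'-\kappa_vX)=-sU_u(Y'-\kappa_vY).$$
Generically $V_u$ is coprime to $sU_u$, so both sides vanish. Hence $X'=\kappa_vX$.

We conclude that the hypotheses of Lemma 3.13 hold for $\mathcal M$, so $\theta'=\theta$. Partial fractions recover the leaf parameters from the $U_v/V_v$, up to order. ∎

### 3.5. Sharpness

The first example shows that the bound $r$ in Theorem 3.1(2) is attained for every $n\ge2$.

**Example 3.14.** Let the core have edges $1\leftrightarrows2$ and $1\to v\to2$ for $v=3,\dots,n$. Take $In=Out=\{1\}$, no leaks, and hub $2$, so that $r=2n-4$. The transfer function of $\mathcal M_m$ is $1/(s+F(0)-F(s))$, where $F=F_1F_2$ and
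$$F_1=k_{21}+\sum_{v\ge3}\frac{k_{v1}k_{2v}}{s+k_{2v}},\qquad F_2=\frac{k_{12}V}{(s+k_{12})V+sU}.$$
Since $F(\infty)=0$, the data are equivalent to $F$.

The factor $F_1$ is a generic rational function with $n-2$ zeros and $n-2$ poles. The factor $F_2$ is a generic one with $m$ zeros, $m+1$ poles, and $F_2(0)=1$. So the competing pairs $(F_1,F_2)$ correspond to the ways of assigning $n-2$ zeros and $n-2$ poles of $F$ to $F_1$.

The parameter $k_{21}=F_1(\infty)$ equals $F(0)$ times the product of the assigned poles, divided by the product of the assigned zeros. Different assignments give different values. Hence
$$d(k_{21})=\binom{m+n-2}{n-2}\binom{m+n-1}{n-2},$$
which is a polynomial in $m$ of degree $r$.

Next we show that the threshold $n-3$ in Theorem 3.2 is optimal, and that the cutoff in Theorem 3.1 must grow linearly with $n$.

**Proposition 3.15.** Let $n\ge4$. Let the core have edges $a\leftrightarrows b$ whenever $0<|a-b|\le3$, with $In=Out=\{1,2\}$, no leaks, and hub $3$. If $m\ge n-3$, then every core parameter of $\mathcal M_m$ is generically globally identifiable. If $m\le n-4$, then some core parameter is unidentifiable.

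*Proof.* The hub is doubly connected to the inputs and outputs. Let $m\ge n-3$, and take a competitor with $\theta'\in\Theta$. By Proposition 3.12, a diagonal conjugate $A''$ of $A'$ has the same $\chi$ as $A$, and the same leading $3\times3$ block of $N$. By realization theory, $A''=TAT^{-1}$, where $T$ fixes $e_a$ and $e_a^{\mathsf T}$ for $a\le3$.

We now use the standard uniqueness argument for band matrices (cf. [1]). The last nonzero entry of $Ae_a$ is in position $a+3$, for $a\le n-3$. So $TAe_a=A''Te_a$ shows inductively that $T$ is upper triangular. The same argument on rows shows that $T$ is lower triangular. Thus $A'$ is diagonally conjugate to $A$. The left kernel of each is spanned by $\mathbf 1^{\mathsf T}$, so $A'=A$.

Now put $\nu=n+m$. Consider the leak-free model on the complete graph with $\nu$ compartments and $In=Out=\{1,2\}$. Conjugation by $\operatorname{diag}(I_2,T_1)$, where $\mathbf 1^{\mathsf T}T_1=\mathbf 1^{\mathsf T}$, preserves its coefficients. By uniqueness of the similarity, this action is generically free. So the image of the coefficient map has dimension at most
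$$\nu(\nu-1)-(\nu-2)(\nu-3)=4\nu-6.$$
The same bound holds for the submodel $\mathcal M_m$, which has $6n-12+2m$ parameters. This number exceeds $4\nu-6$ when $m\le n-4$, so $\mathcal M_m$ is then unidentifiable. By (3), the data and the core parameters determine the leaf parameters up to order. Hence some core parameter is unidentifiable. ∎

**Example 3.16.** For $n=4$, the core in Proposition 3.15 is the complete graph, and it is unidentifiable. A single leaf at compartment $3$ makes all twelve of its parameters generically globally identifiable.

Finally, the number of leaves in Theorem 3.3(1) cannot be reduced in general.

**Example 3.17.** Take the complete graph on $n\ge3$ compartments, with $In=\{1\}$, $Out=\{1,2\}$, and no leaks. Every competitor of a generic $A$ has the form $TAT^{-1}$, where $T$ fixes $e_1$, $e_1^{\mathsf T}$, and $e_2^{\mathsf T}$. The row $\mathbf 1^{\mathsf T}T$ lies in the left kernel of $A$ and has first entry $1$, so it equals $\mathbf 1^{\mathsf T}$. Such matrices $T$ form a family of dimension $(n-1)(n-3)$. Hence $\delta\le(n-1)(n-3)$.

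With $m$ leaves attached anywhere, there are $n(n-1)+2m$ parameters and at most $3(n+m-1)$ nonconstant coefficients. Local identifiability therefore requires $m\ge(n-1)(n-3)$. By Theorem 3.3(1), the least number of leaves that suffices is exactly $\delta=(n-1)(n-3)$.

## 4. Discussion

The uniformity seen in mammillary models holds for every strongly connected core, and over $\mathbb C$ it sets in after linearly many leaves. At a doubly connected hub, a large periphery also gives information, because each of its compartments adds an eigenvalue at which the core is sampled. These are statements about noiseless data, and they rely on knowing where each periphery is attached.

The restriction to one hub in Theorem 3.1(2) is necessary. Take the core $2\leftrightarrows1\leftrightarrows3$, with $In=Out=\{1\}$ and no leaks, and attach $m$ leaves to each of compartments $2$ and $3$. By Remark 3.11, each branch contributes $m+1$ generic partial fractions to the function $U/V$ at compartment $1$. The parameter $k_{21}$ is the sum of the residues belonging to its branch. Its degree is therefore $\binom{2m+2}{m+1}$, which is not a polynomial. We do not know whether types still stabilize when there are several hubs.

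Theorem 3.3 also needs hypotheses of the kind we impose. With one input and one output, a leaf adds two parameters and two coefficients, so it cannot make up a shortage of coefficients. A strongly connected model with one input and more than $|In\cup Out|$ leaks is unidentifiable [3, Theorem 6.1], however many leaves it has. The same condition $Leak\subseteq In\cup Out$ appears in [16, Theorem 5], and the underlying scaling symmetry is studied in [14].

Three quantitative problems remain open. The best general cutoff over $\mathbb C$ lies between $n-3$ and $4n+1$. Over $\mathbb R$, we have no bound on when the one possible later change of type occurs. Finally, Theorem 3.3(2) uses exponentially many leaves, whereas at most $n^2$ suffice for local identifiability. It would be interesting to know whether polynomially many leaves always give global identifiability as well.

## References

[1] D. Boley and G. H. Golub. A survey of matrix inverse eigenvalue problems. *Inverse Problems* 3 (1987), 595–622.

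[2] C. Bortner, E. Gross, N. Meshkat, A. Shiu, and S. Sullivant. Identifiability of linear compartmental tree models and a general formula for input-output equations. *Adv. Appl. Math.* 146 (2023), 102490.

[3] C. Bortner and N. Meshkat. Identifiable paths and cycles in linear compartmental models. *Bull. Math. Biol.* 84 (2022), 53.

[4] K. Clemens, J. Martinez, A. Shiu, M. Thompson, and B. Warren. Parameter identifiability of linear-compartmental mammillary models. arXiv:2506.21889.

[5] C. Cobelli, A. Lepschy, and G. Romanin Jacur. Identifiability results on some constrained compartmental systems. *Math. Biosci.* 47 (1979), 173–195.

[6] C. Devriendt and P. Guillaume. The use of transmissibility measurements in output-only modal analysis. *Mech. Syst. Signal Process.* 21 (2007), 2689–2696.

[7] J.-M. Dion, C. Commault, and J. van der Woude. Generic properties and control of linear structured systems: a survey. *Automatica* 39 (2003), 1125–1144.

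[8] W. Fulton. *Intersection Theory*, 2nd ed. Springer, 1998.

[9] L. D. Garcia Puente, E. Gross, N. Meshkat, and A. Shiu. Adding inputs and outputs to achieve parameter identifiability in linear compartmental models. arXiv:2612.44083.

[10] L. Göttsche. A conjectural generating function for numbers of curves on surfaces. *Comm. Math. Phys.* 196 (1998), 523–533.

[11] A. Grothendieck. Techniques de construction et théorèmes d'existence en géométrie algébrique IV: les schémas de Hilbert. Séminaire Bourbaki, exposé 221, 1960/61.

[12] E. Gross, N. Meshkat, and A. Shiu. Identifiability of linear compartmental models: the singular locus. *Adv. Appl. Math.* 133 (2022).

[13] T. Kailath. *Linear Systems*. Prentice-Hall, 1980.

[14] N. Meshkat and S. Sullivant. Identifiable reparametrizations of linear compartment models. *J. Symbolic Comput.* 63 (2014), 46–67.

[15] N. Meshkat and A. Shiu. Structural identifiability of compartmental models: recent progress and future directions. arXiv:2507.04496.

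[16] N. Meshkat, S. Sullivant, and M. Eisenberg. Identifiability results for several classes of linear compartment models. *Bull. Math. Biol.* 77 (2015), 1620–1651.

[17] A. Ovchinnikov, G. Pogudin, and P. Thompson. Input-output equations and identifiability of linear ODE models. *IEEE Trans. Automat. Control* 68 (2023), 812–824.
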